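# Two Readings per Example: Learning Unknown Stable PDEs in Conservation Form with Variable Sensor Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-based operator networks such as SetONet allow every training example to have its own sensor layout. We ask how few measurements an example must then contain. In our model each of $N$ examples is seen only through $M$ noiseless readings at independent uniform locations, counted over the input and the output together. We show that $M=2$ suffices for every Hölder-stable equation in conservation form, meaning a linear operator applied to a smooth pointwise nonlinearity, on a known class of sufficiently smooth fields. This covers smooth Navier–Stokes and Euler trajectories. One training rule, given neither the equation nor the input distribution, returns a SetONet whose mean squared error on fully resolved inputs decays algebraically in $N$. For Lipschitz-stable equations the exponent tends to $1/2$ as smoothness increases. No fixed $M$ permits a uniformly better exponent, and one reading per example or any fixed layout can fail altogether. For Lipschitz-stable weak formulations on arbitrary compact classes, the worst-case minimax error has order exactly $1/(M\sqrt N)+1/N$. The same rule learns BV entropy solutions of scalar conservation laws in any dimension from two readings, although we obtain no rate there. The guarantees are statistical and do not bound network size or training time.

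## 1. Introduction

Operator learning approximates the solution map $\mathcal T:g\mapsto u$ of a partial differential equation (PDE) from examples. DeepONet [2] reads every input at the same sensors. SetONet, introduced by Tretiakov, Li and Kumar [1], reads an unordered set of location–value pairs. The layout may therefore change between examples, and a network trained at one sensor count can be evaluated at another. Among future directions, the authors name generalization bounds and learning from sparse measurements, for which they suggest physics-informed objectives.

These features raise a basic question: *how sparse can the training examples be if the continuum operator is still to be learned?* One expects that higher accuracy requires better resolved examples. For general smooth operators, no fixed number of readings is enough (Theorem 5(d)).

For a large class of PDEs, two readings are enough, and the PDE need not be known. The reason is that the weak residual of an equation in conservation form is a mean-pooled feature of the pair $w=(g,u)$:
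$$
r_f(w)=\int f(x,w(x))\,dx .
$$
Its second moment $\mathbb E\,r_f(w)^2$ is the expected product of $f$ at two independent readings of one example. Hence every random field with the same two-reading statistics as the data satisfies the equation almost surely. The distribution of the inputs generally remains unidentified, but the operator is identified.

Our contributions are the following.

- **Algebraic rates from two readings.** One training rule learns every Hölder-stable conservation-form equation on a known, sufficiently smooth class, for every input distribution (Theorem 1). Nonlocal equations are included.

- **A sharp trade-off between examples and sensors.** For Lipschitz-stable weak formulations, the worst-case minimax error has order $1/(M\sqrt N)+1/N$, without logarithmic factors (Theorem 2).

- **Recovery of the entropy condition.** Within a class of bounded variation (BV), two-reading statistics determine whether a random field is an entropy solution. The rule therefore learns solutions with shocks whenever they are unique in that class (Theorem 3).

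- **A bounded sensor count for general local equations.** For Hölder-stable local equations on smooth classes, a number of readings depending only on the order and dimension gives an algebraic rate (Theorem 4).

- **Limits.** One reading per example can fail, as can any fixed layout, and the exponent $1/2$ cannot be improved at fixed $M$ (Theorem 5).

Section 2 discusses earlier work and Section 3 defines the training rule. Sections 4–8 prove the five theorems, and Section 9 concludes.

## 2. Related Work

For general Lipschitz or finitely differentiable operators, algebraic learning rates are impossible even with fully observed examples [4, 5]. Algebraic or faster rates are known for operators with efficient network approximations [4], analytic operators [6] and linear elliptic equations [7]. In those results the training inputs are known, or are resolved more finely as the target accuracy increases. VIDON [3] has approximation bounds for variable layouts as the sensor count grows, and the universality theorem in [1] concerns a fixed layout. Subedi and Tewari [8] study transfer from coarse to fine output grids. Ambient Physics [9] shows empirically that neural PDE solvers can be trained with 3% of each field observed.

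The closest statistical theory is that of sparse functional data. Estimating a covariance from products of distinct readings is a standard device there [10]. The contrast between common and independent designs appears in [11], and Yan and Yao [12] obtain minimax rates for functional *linear* regression from sparse to dense designs. We apply the same device to nonlinear features of location–value pairs, and use the null space of the covariance to recover an implicit nonlinear relation. Tensor moments of random measures also appear in the theory of grouped samples [13]. We know of no earlier guarantee for learning unknown nonlinear equations of the present generality from a bounded total number of readings per example.

Several other ingredients have precedents. Weak residuals are used for equation discovery from resolved fields [14]. Multi-point marginals describe statistical solutions of conservation laws [15], and increments detect dissipation and jumps [16, 17]. Our training rule follows the minimax principle of Farnia and Tse [18]. Its explicit variant in Section 4 is related to graph recovery by Christoffel functions [19].

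## 3. SetONet Training from Sparse Readings

### 3.1. Observation Model

Let $\Omega_x$ and $\Omega_y$ be unit cubes of dimension at most $d$. Periodic fields are treated as fields on a cube. After rescaling and padding, inputs $g$ and outputs $u$ take values in $[-1,1]^{d_u}$. The learner knows compact sets $\mathcal G\subset L^2(\Omega_x)$ and $\mathcal U\subset L^2(\Omega_y)$ of such fields, for example smoothness balls. Put $\mathcal K=\mathcal G\times\mathcal U$.

We regard $w=(g,u)$ as one function on $D=\Omega_x\sqcup\Omega_y$. Let $\lambda$ be one half of Lebesgue measure on each cube. Examples $w_1,\dots,w_N$ are drawn independently from an unknown law $P$ on $\mathcal K$. The learner sees only the *readings*
$$
Z_{ij}=(X_{ij},w_i(X_{ij}))\in\mathcal Z:=D\times[-1,1]^{d_u},\qquad i\le N,\quad j\le M,
$$
where the locations $X_{ij}\sim\lambda$ are independent of each other and of the examples. Except in Theorem 5, we assume $M\ge2$.

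The risk of an operator $S$ is
$$
R_P(S)=\mathbb E_P\|S(g)-u\|^2 .
$$
The norm is that of $L^2(\Omega_y)$ unless stated otherwise. This section also applies to any Hilbert norm dominated by it.

A continuous residual $\operatorname{Res}:\mathcal K\to[0,\infty)$ is **$\theta$-stable**, for $0<\theta\le1$, if
$$
\|u-u'\|\le C_{\rm st}\bigl(\operatorname{Res}(g,u)^\theta+\operatorname{Res}(g,u')^\theta\bigr)
\quad\text{for all }g\in\mathcal G,\ u,u'\in\mathcal U. \tag{1}
$$
Its zero set is then the graph of a solution operator $\mathcal T$ on a subset of $\mathcal G$. We do not assume that every input has a solution.

### 3.2. Pooled Features

On each of the two boxes forming $\mathcal Z$, take the real Fourier system of period $4$, extended by zero to the other box. List these functions as $e_1,e_2,\dots$ in order of increasing frequency, with $|e_j|\le1$. Define
$$
\phi(z)=\Bigl(\frac{e_j(z)}{2j}\Bigr)_{j\ge1}\in\ell^2,
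\qquad
V(w)=\int_D\phi(x,w(x))\,d\lambda(x).
$$
Then $\|\phi\|^2\le1/2$, and $V$ is continuous on $\mathcal K$.

Put $s=d+d_u$. Every $f\in C^{ks}(\mathcal Z^k)$ has a representation
$$
f(z_1,\dots,z_k)=\langle c_f,\phi(z_1)\otimes\cdots\otimes\phi(z_k)\rangle,
\qquad \|c_f\|\le C\|f\|_{C^{ks}}. \tag{2}
$$
To see this, extend $f$ periodically from each box and apply Parseval's identity, noting that frequency $\kappa$ has index $j\le C(1+|\kappa|)^s$.

For a law $Q$ on $\mathcal K$, put
$$
\Gamma_k(Q)=\mathbb E_QV^{\otimes k},\qquad \Sigma_Q=\mathbb E_Q VV^\top .
$$
By (2), $\Gamma_k(Q)$ determines the joint law of $k$ readings of one example. The empirical versions are
$$
\widehat\Gamma_k=\frac1N\sum_i\phi(Z_{i1})\otimes\cdots\otimes\phi(Z_{ik}),
\qquad
\widehat\Sigma=\frac1{NM(M-1)}\sum_i\sum_{j\ne l}\phi(Z_{ij})\phi(Z_{il})^\top .
$$

### 3.3. Training Rule

On a fully resolved input, a mean-pooling SetONet is
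$$
S(g)(y)=\sum_{k=1}^p b_k\odot t_k(y)+b_0,
\qquad
(b_1,\dots,b_p)=\rho\Bigl(\int_{\Omega_x}v(x,g(x))\,dx\Bigr),
$$
where $v,\rho,t$ are ReLU networks. This is the limit of its output as the number of random test sensors grows. Fix an enumeration of all such networks with rational weights.

These networks uniformly approximate every continuous map from a compact subset of $\mathcal G$ to $L^2(\Omega_y)$ (compare [20]). Indeed, a partition of unity reduces the claim to finite sums $\sum_k\chi_k(g)u_k$. The trunk approximates the $u_k$. Pooled features separate inputs, so the branch approximates the $\chi_k$ by the Stone–Weierstrass theorem and the universality of ReLU networks.

Fix a failure probability $\delta\in(0,1)$ and set
$$
\varepsilon_{N,M}=\frac1{M\sqrt N}+\frac1N,
\qquad \tau=\frac{110\,\varepsilon_{N,M}}\delta,
\qquad \beta=\sqrt{\frac5{\delta N}} .
$$
Let $\mathcal Q$ be the set of laws $Q$ on $\mathcal K$ such that
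$$
\Sigma_Q\preceq2\widehat\Sigma+\tau I,
\qquad
\|\Gamma_k(Q)-\widehat\Gamma_k\|\le\beta\quad(1\le k\le M).
$$
Define $J(S)=\sup_{Q\in\mathcal Q}R_Q(S)$, with $\sup\emptyset=0$. **The trained network $\widehat{\mathcal T}$ is the first SetONet with $J(\widehat{\mathcal T})<\inf_SJ(S)+1/N$.** Besides the readings, this rule uses only $\mathcal K$, the norm and $\delta$.

**Lemma 1 (Concentration).** *For every $P$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which $P\in\mathcal Q$ and $\widehat\Sigma\preceq2\Sigma_P+\tau I$.*

*Proof.* Write $\Sigma=\Sigma_P$, $V_i=V(w_i)$, $\xi_{ij}=\phi(Z_{ij})-V_i$ and $\bar\xi_i=M^{-1}\sum_j\xi_{ij}$. Then $\widehat\Sigma=\Sigma_0+L+L^\top+W$, where
$$
\Sigma_0=\frac1N\sum_iV_iV_i^\top,\qquad
L=\frac1N\sum_iV_i\bar\xi_i^\top,\qquad
W=\frac1{NM(M-1)}\sum_i\sum_{j\ne l}\xi_{ij}\xi_{il}^\top .
$$
We exclude five events, each of probability at most $\delta/5$.

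**Step 1 (Sampling of examples).** We use two facts from [21]. For independent random symmetric matrices $A_i$ and a fixed symmetric matrix $A_0$,
$$
\mathbb E\operatorname{tr}\exp\Bigl(A_0+\sum_iA_i\Bigr)\le\operatorname{tr}\exp\Bigl(A_0+\sum_i\log\mathbb Ee^{A_i}\Bigr).
$$
Also, $\log\mathbb Ee^{\sigma Y}\preceq(e^\sigma-1)\mathbb EY$ whenever $0\preceq Y\preceq I$ and $\sigma\in\mathbb R$.

Restrict to the first $p$ coordinates. Put $H=\operatorname{diag}(1+2\log j)$ and $Y_i=H^{1/2}V_iV_i^\top H^{1/2}$. Since $\sum_j(1+2\log j)/(4j^2)<1$, we have $0\preceq Y_i\preceq I$. Hence
$$
\mathbb E\operatorname{tr}\exp\Bigl(\sigma\sum_iY_i-N(e^\sigma-1)\mathbb EY_1-H\Bigr)\le\operatorname{tr}e^{-H}<1 .
$$
Apply Markov's inequality and conjugate by $H^{-1/2}$. With probability at least $1-\delta/5$,
$$
\sigma\Sigma_0-(e^\sigma-1)\Sigma\preceq\frac{1+\log(5/\delta)}N\,I .
$$
These events decrease with $p$, so the same bound holds on $\ell^2$. Taking $\sigma=\pm1$ and $c=5/(\delta N)$ gives
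$$
0.63\,\Sigma-cI\preceq\Sigma_0\preceq1.72\,\Sigma+cI. \tag{3}
$$

**Step 2 (Sampling of locations).** Given the examples, the $\xi_{ij}$ are independent and centered, with $\mathbb E\|\xi_{ij}\|^2\le1$. Two terms of $W$ are uncorrelated unless they involve the same example and the same unordered pair. Therefore
$$
\mathbb E\|W\|_{\rm HS}^2\le\frac2{NM(M-1)}\le\frac4{NM^2}.
$$
The $j$th diagonal entry of $\Sigma_0$ is at most $1/(4j^2)$. Concavity of $x/(x+t)$ gives
$$
\operatorname{tr}\bigl[\Sigma_0(\Sigma_0+tI)^{-1}\bigr]\le\sum_j\frac1{1+4tj^2}\le t^{-1/2}. \tag{4}
$$
Thus $K=(\Sigma_0+I/N)^{-1/2}L$ satisfies
$$
\mathbb E\|K\|_{\rm HS}^2\le\frac1{NM}\,\mathbb E\operatorname{tr}\bigl[\Sigma_0(\Sigma_0+I/N)^{-1}\bigr]\le\frac1{M\sqrt N}.
$$
Outside two further exceptional events,
$$
\|K\|^2\le\frac5{\delta M\sqrt N},\qquad \|W\|\le\frac5{\delta M\sqrt N}.
$$
Young's inequality gives $\pm(L+L^\top)\preceq\frac1{10}(\Sigma_0+I/N)+10\|K\|^2I$. Consequently
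$$
\pm(\widehat\Sigma-\Sigma_0)\preceq\tfrac1{10}\Sigma_0+aI,
\qquad a=\frac1{10N}+\frac{55}{\delta M\sqrt N}.
$$
Since $2(a+c)\le\tau$, combining this with (3) yields $\Sigma\preceq2\widehat\Sigma+\tau I$ and $\widehat\Sigma\preceq2\Sigma+\tau I$.

**Step 3 (Higher moments).** We have $\sum_{k\le M}\mathbb E\|\widehat\Gamma_k-\Gamma_k(P)\|^2\le N^{-1}\sum_{k\ge1}2^{-k}=1/N$. A last application of Markov's inequality gives $P\in\mathcal Q$. ∎

On $\mathcal E$, every $Q\in\mathcal Q$ satisfies $\Sigma_Q\preceq4\Sigma_P+3\tau I$. Hence, for every Hilbert–Schmidt map $\Lambda$ from $\ell^2$ to a Hilbert space,
$$
\mathbb E_Q\|\Lambda V\|^2\le4\,\mathbb E_P\|\Lambda V\|^2+3\tau\|\Lambda\|_{\rm HS}^2 . \tag{5}
$$
We also have
$$
\|\Gamma_k(Q)-\Gamma_k(P)\|\le2\beta\qquad(k\le M). \tag{6}
$$

**Lemma 2 (From residuals to risk).** *On $\mathcal E$, every $\theta$-stable residual satisfies*
$$
R_P(\widehat{\mathcal T})\le4C_{\rm st}^2\sup_{Q\in\mathcal Q}\bigl(\mathbb E_Q\operatorname{Res}^2\bigr)^\theta+\frac1N .
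$$

*Proof.* Put $\omega=C_{\rm st}\operatorname{Res}^\theta$ and fix $\epsilon>0$. For $g_0\in\mathcal G$, let $u_0$ minimize $\omega(g_0,\cdot)$ on $\mathcal U$. By (1) and uniform continuity,
$$
\|u-u_0\|\le2\omega(g_0,u)\le2\omega(g,u)+\epsilon
$$
for all $u\in\mathcal U$ and all $g$ near $g_0$. Combine finitely many such $u_0$ by a partition of unity, and approximate the result by a SetONet $S$. By convexity of the norm, we can arrange $\|u-S(g)\|\le2\omega(g,u)+2\epsilon$ on $\mathcal K$.

Letting $\epsilon\to0$ gives $\inf J\le4\sup_{Q\in\mathcal Q}\mathbb E_Q\omega^2$. Since $P\in\mathcal Q$, we have $R_P(\widehat{\mathcal T})\le J(\widehat{\mathcal T})$. Jensen's inequality finishes the proof. ∎

## 4. Learning Conservation-Form Equations from Two Readings

We say that an equation is in *conservation form* if it reads $\mathcal L[\Phi(\cdot,w(\cdot))]=0$, with $\Phi$ pointwise and $\mathcal L$ linear. The map $\mathcal L$ may contain derivatives, variable coefficients, boundary traces and nonlocal terms. A constant component of $\Phi$ accounts for fixed forcing.

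After a spectral projection, the residual of such an equation becomes a linear function of $V(w)$. Inequality (5) then shows that it is small under every law in $\mathcal Q$.

**Theorem 1 (Two readings suffice).** *Let $q\ge0$ and $r>2q$ be integers, and assume the following.*

1. *The sets $\mathcal G$ and $\mathcal U$ are bounded in $W^{r,\infty}$.*
2. *The map $\Phi:\mathcal Z\to\mathbb R^m$ is smooth, and $\mathcal L:H^q(D;\mathbb R^m)\to Y$ is bounded and linear, where $Y$ is a Hilbert space.*
3. *The residual $\operatorname{Res}(w)=\|\mathcal L[\Phi(\cdot,w)]\|_Y$ is $\theta$-stable.*

*Then, for every law $P$ on $\{\operatorname{Res}=0\}$ and all $N\ge1$, $M\ge2$, with probability at least $1-\delta$,*
$$
R_P(\widehat{\mathcal T})\le C\,\varepsilon_{N,M}^{\theta\gamma},
\qquad
\gamma=\frac{r-2q}{r+4d+2d_u}.
$$
*The constant depends on $\delta$ and on the data in assumptions 1–3, but not on $P$, $N$ or $M$. In particular, two readings per example give risk $O(N^{-\theta\gamma/2})$.*

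*Proof.*

**Step 1 (Projection of the residual).** Let $\Pi_\ell$ be the $L^2$-projection, on each cube, onto polynomials of degree at most $\ell\ge1$ in each variable. The Legendre projection estimate of [22] gives
$$
\|F-\Pi_\ell F\|_{H^q}\le C\ell^{2q-r}\|F\|_{H^r}.
$$
The functions $\Phi(\cdot,w)$ are bounded in $H^r$. Hence, uniformly on $\mathcal K$,
$$
\bigl|\operatorname{Res}(w)-\|\mathcal L\Pi_\ell\Phi(\cdot,w)\|_Y\bigr|\le C\ell^{2q-r}. \tag{7}
$$

**Step 2 (Representation by pooled features).** Let $p_\kappa$ be the tensor Legendre basis of the range of $\Pi_\ell$, orthonormal for $\lambda$. It has $O(\ell^d)$ members. Markov's polynomial inequality gives $\|p_\kappa\|_{C^j}\le C\ell^{2j+d/2}$. With $\mathbf e_i$ the standard basis of $\mathbb R^m$, (2) yields
$$
\mathcal L\Pi_\ell\Phi(\cdot,w)=\sum_{\kappa,i}\langle c_{p_\kappa\Phi_i},V(w)\rangle\,\mathcal L(p_\kappa\mathbf e_i)=:\Lambda V(w).
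$$
The triangle inequality gives
$$
\|\Lambda\|_{\rm HS}\le C\ell^d\,\ell^{2s+d/2}\,\ell^{2q+d/2}=C\ell^{2(d+s+q)}.
$$

**Step 3 (Transfer to $\mathcal Q$).** By (7), $\|\Lambda V\|\le C\ell^{2q-r}$ holds $P$-almost surely. On $\mathcal E$, (5) and (7) therefore give
$$
\sup_{Q\in\mathcal Q}\mathbb E_Q\operatorname{Res}^2\le C\bigl(\ell^{-2(r-2q)}+\varepsilon_{N,M}\,\ell^{4(d+s+q)}\bigr).
$$
Choose $\ell=\lceil\varepsilon_{N,M}^{-1/(2r+4d+4s)}\rceil$. The right side is then $O(\varepsilon_{N,M}^\gamma)$, and Lemma 2 applies. ∎

### 4.1. Examples

**Navier–Stokes and Euler.** Let $\Omega_x=\mathbb T^n$ and $\Omega_y=[0,1]\times\mathbb T^n$. Let $\mathcal G$ and $\mathcal U$ be $W^{r,\infty}$ balls of spatially periodic fields, with $r\ge5$. For viscosity $\nu\in[0,1]$, take $\Phi=(w,w\otimes w)$, $q=2$ and
$$
\mathcal L\Phi=\bigl(\partial_tu+\mathbb P\,\nabla\!\cdot(u\otimes u)-\nu\Delta u,\ \ \nabla\!\cdot u,\ \ u(0)-g\bigr).
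$$
Here $\mathbb P$ is the Leray projection, and all three components are measured in $L^2$.

To check (1), let $e=u-u'$ and $e_1=\mathbb Pe$. At each time, $\|e-e_1\|_{H^1}\le C\|\nabla\!\cdot e\|_{L^2}$. The difference of the nonlinear terms before projection is
$$
(\nabla\!\cdot u)u-(\nabla\!\cdot u')u'+e\cdot\nabla u+u'\cdot\nabla e ,
$$
and $|\langle u'\cdot\nabla e_1,e_1\rangle|\le C\|e_1\|^2$. Testing against $e_1$ and dropping the viscous term gives
$$
\frac d{dt}\|e_1\|^2\le C\|e_1\|^2+Ca(t)^2 ,
$$
where $a(t)$ is the sum of the spatial norms of the first two residual components of $u$ and $u'$. The third components bound $e_1(0)$. Gronwall's inequality proves (1) with $\theta=1$, uniformly in $\nu$.

Theorem 1 thus applies to every distribution of smooth solutions in these balls. The pressure is never observed.

**Benchmarks from [1].** The nonlinear Darcy problem is $-(0.2u+u^3/3)''=g$ with zero boundary values. It is $1$-stable because $u\mapsto0.2u+u^3/3$ has a Lipschitz inverse. Phase-screen diffraction, with the phase field as input, is $u-e^{it_0\Delta/2}(Ae^{ig})=0$. It is $1$-stable by the triangle inequality. The same holds for differentiation, integration and every bounded linear map $H^q\to L^2$.

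### 4.2. Remarks

First, Lemma 1 uses no equation. Thus $J(\widehat{\mathcal T})$ is an upper confidence bound for the risk under every law on $\mathcal K$.

Second, there is a variant whose training consists only of computing $\widehat\Sigma$. Put $G=2\widehat\Sigma+2\tau I$ and choose, measurably,
$$
\widetilde{\mathcal T}(g)\in\arg\min_{u\in\mathcal U}V(g,u)^\top G^{-1}V(g,u).
$$
This objective acts as a learned physics-informed loss. On $\mathcal E$ we have $\Sigma_P+\tau I\preceq G\preceq4(\Sigma_P+\tau I)$. For a true pair $w=(g,u)$, minimality gives
$$
\|\Lambda V(g,\widetilde{\mathcal T}g)\|^2\le\operatorname{tr}(\Lambda G\Lambda^*)\;V(w)^\top G^{-1}V(w).
$$
The trace is $O(\varepsilon_{N,M}^\gamma)$ by Step 3. The last factor has $P$-mean at most $\tau^{-1/2}$, as in (4). By (7) and (1), this variant has risk $O(\varepsilon_{N,M}^{\theta(\gamma-1/2)})$ when $\gamma>1/2$.

Third, the sensors must range over the fields that appear in the equation. For Navier–Stokes they sample the whole trajectory. We make no claim for final-time observations alone.

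## 5. The Optimal Trade-off between Examples and Sensors

When a weak formulation controls the error directly, no projection and no smoothness of the fields are needed. The resulting rate is sharp in both $N$ and $M$. The lower bound hides a small random mean in the input, so that the equation is visible only through a correlation between two faint signals.

**Theorem 2 (Sharp rate).**

*(a) Let $\mathcal K$ be any compact class as in Section 3.1, and let the norm be any Hilbert norm dominated by $L^2$. Suppose that $\sum_k\|f_k\|_{C^s(\mathcal Z)}^2\le B$ and that*
$$
\operatorname{Res}(w)=\Bigl(\sum_k\Bigl|\int_Df_k(x,w(x))\,d\lambda\Bigr|^2\Bigr)^{1/2}
$$
*satisfies (1) with $\theta=C_{\rm st}=1$. Then, for every law $P$ on $\{\operatorname{Res}=0\}$, with probability at least $1-\delta$,*
$$
R_P(\widehat{\mathcal T})\le\frac{C(d,d_u)(1+B)}\delta\Bigl(\frac1{M\sqrt N}+\frac1N\Bigr).
$$

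*(b) Take $d=d_u=2$ and the $H^{-6}$ norm. There are absolute constants $B,c>0$ with the following property. For all $N\ge1$ and $M\ge2$, there are two problems satisfying the hypotheses of (a), with the same class and the same input law, such that every estimator has risk at least $c\,\varepsilon_{N,M}$ with probability at least $1/3$ on one of them.*

We use Le Cam's two-point argument, here and in Section 8. Suppose that operators $\mathcal T_\pm$ share an input law, and that their data laws are at total variation distance at most $1/3$. Put $\Delta^2=\mathbb E\|\mathcal T_+g-\mathcal T_-g\|^2$. No operator has risk below $\Delta^2/4$ for both. Hence, for every estimator, one of the two problems satisfies
$$
\Pr(\text{risk}\ge\Delta^2/4)\ge1/3. \tag{8}
$$
We write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is subadditive on products, and
$$
\mathrm{TV}^2\le H^2\le\int\frac{(p-p')^2}{p+p'}\le2H^2 .
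$$

*Proof of Theorem 2.*

**Step 1 (Upper bound).** By (2), $\operatorname{Res}=\|\Lambda V\|$, where $\Lambda$ has rows $c_{f_k}$ and $\|\Lambda\|_{\rm HS}^2\le CB$. Apply (5) and Lemma 2.

**Step 2 (Two hyperbolic systems).** For $\vartheta=\pm1$, consider on $[0,1]\times\mathbb T$
$$
\partial_tu_1+\partial_xu_1=0,\qquad\partial_tu_2=\vartheta u_1,\qquad u(0)=g .
$$
The solution operators are
$$
\mathcal T_\vartheta g(t,x)=\Bigl(g_1(x-t),\ g_2(x)+\vartheta\int_0^tg_1(x-t')\,dt'\Bigr).
$$
Let $\psi_\kappa$ run over the real Fourier basis of $L^2([0,1]^2;\mathbb R^2)$, with $|\kappa|$ the size of the frequency. The norm is $\|u\|^2=\sum_\kappa(1+|\kappa|)^{-12}\langle u,\psi_\kappa\rangle^2$.

The functional $\langle u,\psi_\kappa\rangle-\langle g,\mathcal T_\vartheta^*\psi_\kappa\rangle$ is the pooled value of a function with $C^4$ norm $O((1+|\kappa|)^4)$. Here $s=4$, and $\sum_\kappa(1+|\kappa|)^{-4}<\infty$. So $\operatorname{Res}=\|u-\mathcal T_\vartheta g\|$ satisfies the hypotheses of (a) with an absolute constant $B$.

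Let $\mathcal G$ consist of the step functions on $L$ equal cells with values in $[-\frac12,\frac12]^2$. Let $\mathcal U=\mathcal T_+\mathcal G\cup\mathcal T_-\mathcal G$.

**Step 3 (A hidden mean).** Fix an even density $p$ with $\sqrt p\in C_c^\infty(-\frac14,\frac14)$. Let $a$ and $b$ be step functions whose $2L$ cell values are independent with density $p$. Let $\xi$ be an independent uniform sign. For $0<\sigma\le1/4$, put
$$
g=(a+\sigma\xi,\ b).
$$
The second component of $\mathcal T_+g-\mathcal T_-g$ has space–time mean $\int g_1$. Thus $\Delta^2\ge\sigma^2$.

Condition on the locations $(t_j,x_j)$ in one example, taking $t_j=0$ for input sensors. The observed values are
$$
\bigl(a(x_j-t_j)+\sigma\xi,\ \ b(x_j)+\vartheta t_j\sigma\xi+\vartheta I_j\bigr),
\qquad I_j=\int_0^{t_j}a(x_j-t')\,dt',
$$
and $\mathbb EI_j^2\le1/L$. Except with probability $O(M^2/L)$, the points $x_j$ lie in distinct cells, and so do the points $x_j-t_j$. Conditioning on $a$ and $\xi$ then shows that deleting the shifts $I_j$ changes the law by $O(M/\sqrt L)$ in total variation.

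As $L\to\infty$, the law of one example therefore converges in total variation to the law with conditional density
$$
p_\vartheta=\tfrac12\sum_{\xi=\pm1}A_\xi\otimes B_{\vartheta\xi},
\qquad
A_\pm=\bigotimes_jp(\cdot\mp\sigma),\qquad B_\pm=\bigotimes_jp(\cdot\mp t_j\sigma).
$$

**Step 4 (Factorization).** We have
$$
p_+-p_-=\tfrac12(A_+-A_-)\otimes(B_+-B_-),\qquad
p_++p_-=\tfrac12(A_++A_-)\otimes(B_++B_-).
$$
It follows that
$$
H^2(p_+,p_-)\le2H^2(A_+,A_-)\,H^2(B_+,B_-)\le CM^2\sigma^4 .
$$
Take $\sigma^2=c_0/(M\sqrt N)$ with a small absolute constant $c_0$, and then take $L$ large. The two laws of all $N$ examples are within $1/3$ in total variation. By (8), we obtain the lower bound $c_0/(4M\sqrt N)$.

**Step 5 (A rare input).** Alternatively, let $g=(\frac12,0)$ with probability $1/(4N)$, and let $g=0$ otherwise. The data laws are within $1/4$ in total variation, and $\Delta^2\ge1/(16N)$. Choosing the harder of the two constructions proves (b). ∎

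**Remarks.** First, the class in (b) depends on $N$ and $M$. This matches (a), which is uniform over compact classes. Second, in this minimax sense, extra sensors stop improving the rate at $M\asymp\sqrt N$. A total budget of $n=NM$ readings is best spent at $M\asymp n^{1/3}$, which gives risk of order $n^{-2/3}$.

## 6. Learning Entropy Solutions

After shocks form, the weak equation no longer determines the solution, and the learner must also recover an inequality. The second-moment argument does not give this, because two moments do not determine whether a random variable has a fixed sign. We show instead that the positive part of the entropy production is itself determined by two-reading statistics.

Let $\Omega_x=\mathbb T^n$ and $\Omega_y=[0,1]\times\mathbb T^n$. Consider the system $\partial_tu+\sum_i\partial_if_i(u)=0$ with $C^1$ fluxes. Fix a family of $C^1$ entropy pairs $\mathbf q=(\eta,q_1,\dots,q_n)$, meaning that $Dq_i=D\eta\,Df_i$. A pair $(g,u)$ is *admissible* if $u$ is a weak solution with initial value $g$ and
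$$
\int\mathbf q(u)\cdot\nabla_{t,x}\varphi+\int\eta(g)\varphi(0,\cdot)\ge0
$$
for every pair in the family and every nonnegative $\varphi\in C_c^\infty([0,1)\times\mathbb T^n)$. The set $\mathcal S\subset\mathcal K$ of admissible pairs is closed.

**Theorem 3 (Two readings determine admissibility).** *Assume that the space–time total variation of every $u\in\mathcal U$ is at most $B$.*

*(a) If $P(\mathcal S)=1$ and $Q$ is a law on $\mathcal K$ with $\Gamma_2(Q)=\Gamma_2(P)$, then $Q(\mathcal S)=1$.*

*(b) Suppose also that each $g\in\mathcal G$ has at most one admissible $u\in\mathcal U$. Then there is a sequence $a_N\to0$ such that, for every law $P$ on $\mathcal S$ and every $M\ge2$, we have $R_P(\widehat{\mathcal T})\le a_N$ with probability at least $1-\delta$.*

For scalar equations with all convex entropies, bounded entropy solutions are unique in every dimension [24]. Part (b) therefore applies to them, with no convexity assumption on the flux.

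*Proof.* By separability of $C^1$, we may assume that the family of entropy pairs is countable.

**Step 1 (The weak equation).** For each test function, each component of the weak residual, including its initial term, is a pooled continuous feature. Its second moment vanishes under $P$, and hence under $Q$. Using a countable dense family of test functions, we find that $Q$-almost every pair is a weak solution.

For such a pair, the BV trace of $u$ at $t=0$ is $g$. Let $J_u$ be the jump set, with unit normal $\nu$ pointing toward the side with trace $u^+$. By the BV chain rule [23, Theorem 3.96], the diffuse part of $\operatorname{div}\mathbf q(u)$ equals $D\eta(u)$ times the diffuse part of $\partial_tu+\sum_i\partial_if_i(u)$. It therefore vanishes, and
$$
\operatorname{div}\mathbf q(u)=\nu\cdot\bigl(\mathbf q(u^+)-\mathbf q(u^-)\bigr)\,\mathcal H^n|_{J_u}. \tag{9}
$$
Admissibility is thus equivalent to this density being nonpositive for every pair in the family.

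**Step 2 (Jumps from increments).** Fix $\zeta\in C_c((0,1)\times\mathbb T^n)$, $e\in\mathbb R^{n+1}$ and $\kappa>0$. Let $\psi(a,b)$ be continuous and vanish for $|a-b|\le\kappa$. For small $h>0$, set
$$
I_h(u)=\frac1h\int\zeta(z)\,\psi\bigl(u(z),u(z+he)\bigr)\,dz .
$$
The BV translation estimate gives $|I_h(u)|\le\|\zeta\|_\infty\|\psi\|_\infty|e|B/\kappa$. We claim that, as $h\downarrow0$, $I_h(u)$ converges to
$$
I(u)=\int_{J_u}\zeta\,\bigl[\psi(u^-,u^+)(\nu\cdot e)_++\psi(u^+,u^-)(-\nu\cdot e)_+\bigr]\,d\mathcal H^n. \tag{10}
$$

Consider first a BV function of one variable, with $e=1$. It has finitely many jumps larger than $\kappa/2$. For small $h$, it varies by less than $\kappa$ on each interval of length $h$ that avoids these jumps. The limit is therefore the sum over its jumps of $\zeta$ times $\psi$ evaluated at the left and right limits.

In general, slice along lines parallel to $e$. For almost every line, the slice is BV, and its jumps and one-sided limits are those induced by $J_u$ and $u^\pm$. The variations of the slices are integrable over the lines [23, Section 3.11]. Dominated convergence and the area formula give (10).

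The function $y\mapsto\mathbb E\int\zeta(z)\psi(u(z),u(z+y))\,dz$ is continuous near $y=0$. Its integrals against test functions of $y$ are two-reading expectations. It is therefore the same under $P$ and $Q$. Dominated convergence now gives $\mathbb E_QI=\mathbb E_PI$.

**Step 3 (Directions depending on the states).** Let $e(a,b)$ be continuous. Redefine $I$ by using $e(u^-,u^+)$ in the first term of (10) and $e(u^+,u^-)$ in the second.

Split $\psi$ by a fine partition of unity in $(a,b)$, and freeze $e$ on each piece. Since $\mathcal H^n\{|u^+-u^-|>\kappa\}\le B/\kappa$, the new functional is a uniform limit on $\mathcal U$ of finite sums of the functionals in Step 2. It is thus measurable, and $\mathbb E_QI=\mathbb E_PI$ still holds.

Choose $\zeta\ge0$, $e(a,b)=\mathbf q(b)-\mathbf q(a)$ and $\psi(a,b)=(|a-b|-\kappa)_+$. Then
$$
I(u)=2\int_{J_u}\zeta\,(|u^+-u^-|-\kappa)_+\,\bigl(\nu\cdot(\mathbf q(u^+)-\mathbf q(u^-))\bigr)_+\,d\mathcal H^n .
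$$
This functional is nonnegative, and by (9) it vanishes $P$-almost surely. Hence it vanishes $Q$-almost surely. Countably many choices of $\zeta$, $\kappa$ and $\mathbf q$ prove (a).

**Step 4 (Uniform consistency).** Under uniqueness, the compact set $\mathcal S$ is the graph of a continuous operator. Given $\epsilon>0$, fix a SetONet $S$ with $\|S(g)-u\|^2\le\epsilon$ on $\mathcal S$.

There is $\beta_0>0$ such that $R_Q(S)\le2\epsilon$ whenever $\|\Gamma_2(Q)-\Gamma_2(P)\|\le\beta_0$ for some law $P$ on $\mathcal S$. Otherwise, weak compactness would give limits $P$ and $Q$ with $P(\mathcal S)=1$, $\Gamma_2(Q)=\Gamma_2(P)$ and $R_Q(S)\ge2\epsilon$, contradicting (a).

Once $2\beta\le\beta_0$, inequality (6) gives $R_P(\widehat{\mathcal T})\le J(S)+1/N\le2\epsilon+1/N$ on $\mathcal E$. The required $N$ is independent of $P$ and $M$. ∎

## 7. General Local Equations

Some equations are not in conservation form as defined above, for instance because an input coefficient multiplies derivatives of the solution. The same rule learns them once an example has enough readings to fill a difference stencil.

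Write $\mathcal J^k$ for the collection of derivatives of order at most $k$. A *local residual of order $k\ge1$* is
$$
\operatorname{Res}(w)=\int|E_a(w)|\,d\pi(a),
\qquad
E_a(w)=F_a\bigl(\mathcal J^kg(x_a),\mathcal J^ku(y_a)\bigr).
$$
Here $\pi$ is a probability measure, each $F_a$ is $1$-Lipschitz with $|F_a(0)|\le1$, and all data are measurable in $a$. The points $x_a$ and $y_a$ may lie on the boundary, so initial and boundary conditions are included.

**Theorem 4 (Boundedly many readings).** *Let $\mathcal G$ and $\mathcal U$ be bounded in $W^{k+1,\infty}$, and let $\operatorname{Res}$ be a $\theta$-stable local residual of order $k$. Put $M_0=2\binom{k+d}d$. There is $\alpha=\alpha(k,d,d_u)>0$ such that, for every $M\ge M_0$ and every law $P$ on $\{\operatorname{Res}=0\}$,*
$$
R_P(\widehat{\mathcal T})\le CN^{-\theta\alpha}
$$
*with probability at least $1-\delta$. The constant is independent of $P$, $N$ and $M$.*

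*Proof.* Fix $a$ and $0<h\le1/(2k)$. At each of $x_a$ and $y_a$, take the simplex lattice of order $k$ and spacing $h$, directed into the cube. Polynomial interpolation on this lattice recovers $\mathcal J^k$ with error $O(h)$, through a linear map of norm $O(h^{-k})$. After padding to $M_0$ points $p_j\in D$, we obtain
$$
|E_a(w)|=\psi\bigl(w(p_1),\dots,w(p_{M_0})\bigr)+O(h)
$$
uniformly in $a$ and $w$. The supremum and Lipschitz norms of $\psi$ are $O(h^{-k})$.

Put $t=h^{k+1}$. Mollify $\psi$ at scale $t$, and average each $p_j$ against a smooth probability density supported in its cube within distance $t$ of $p_j$. The fields are uniformly Lipschitz, so this adds an error $O(h^{-k}t)=O(h)$.

The result is the expectation of a function of $M_0$ readings whose $C^{sM_0}$ norm is $O(h^{-b})$, where $b=k+(k+1)(d+s)M_0$. By (2) and (6), on $\mathcal E$ every $Q\in\mathcal Q$ satisfies
$$
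\mathbb E_Q|E_a|\le\mathbb E_P|E_a|+C(h+\beta h^{-b}).
$$
Integrate in $a$, and take $h=N^{-\alpha}/(2k)$ with $\alpha=1/(2b+2)$. Since $\operatorname{Res}$ is bounded, we get $\mathbb E_Q\operatorname{Res}^2\le CN^{-\alpha}$. Lemma 2 completes the proof. ∎

For example, Darcy's equation $-\nabla\!\cdot((2+g)\nabla u)=1$ with zero boundary values is $\frac12$-stable on such classes, by the energy estimate. Its nonlinearity meets the Lipschitz requirement after scaling and truncation outside the bounded range of the derivatives.

## 8. Limits of Learning from Sparse Readings

The following examples concern the number of readings, the variability of the layout, the exponent and the structure of the equation. They hold even if the learner knows the input law and has only two candidate operators.

**Theorem 5 (Lower bounds).** *In each case below there are two operators and a common law of smooth inputs such that, for every estimator, the stated bound holds with probability at least $1/3$ for one of the operators. In (a)–(c), both operators satisfy the hypotheses of Theorem 1 with $\theta=1$.*

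*(a) With one reading per example, the risk is at least $1/4$ for every $N$.*

*(b) With any fixed finite layout in place of the random ones, the risk is at least a positive constant independent of $N$.*

*(c) For every $M$ and $N$, the risk is at least $c_MN^{-1/2}$, on a smooth class independent of $N$.*

*(d) For every $M$, there are polynomial operators for which the risk is at least $1$ for every $N$.*

*Proof.* We apply (8) in each case.

**Step 1 (One reading).** Take the transport operators $\mathcal T_\pm g(t,x)=g(x\mp t)$ on $\mathbb T$. Let $g(x)=\sin2\pi(x+\Theta)$ with $\Theta$ uniform. A single reading has the same law for both signs, and $\Delta^2=1$.

**Step 2 (A fixed layout).** Use the same operators. Let the input sensors be $x_j$ and the output sensors be $(t_l,y_l)$. Choose a small, nonzero, smooth $g$ that vanishes at all points $x_j$ and $y_l\pm t_l$. Every observed value is zero for both signs, but $\mathcal T_+g\ne\mathcal T_-g$.

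**Step 3 (The exponent).** Let $\mathcal V$ be the space of mean-zero trigonometric polynomials of degree at most $2M+1$. Define operators with constant outputs by
$$
\mathcal T_\vartheta g=\ell(g)+\vartheta\int_0^1g,
\qquad
\ell(g)=\int_0^1g(x)\cos\bigl(2\pi(M+1)x\bigr)\,dx .
$$
Let $g=a+\sigma\xi$, where $\xi$ is a uniform sign. The independent variable $a\in\mathcal V$ has density $f^2$, where $f\ge0$ is smooth and supported near zero. Then $\Delta^2=4\sigma^2$.

Condition on the input locations $x_j$. Let $\chi$ be $\prod_j\sin^2\pi(x-x_j)$, normalized to have integral one. It is nonnegative of degree at most $M$, so $\|\chi\|_\infty\le2M+1$. Put
$$
c=1-\chi,\qquad c'=2\chi\cos\bigl(2\pi(M+1)x\bigr).
$$
Both functions belong to $\mathcal V$, and
$$
c(x_j)=1,\qquad\ell(c)=0,\qquad c'(x_j)=0,\qquad\ell(c')=1 .
$$
Set $\tilde a=a+\xi h$ with $h=\sigma(c+\vartheta c')$, so that $|h|\le C_M\sigma$. The observed input values are $\tilde a(x_j)$, and the output is $\ell(\tilde a)$. The readings are thus a function of $\tilde a$ that does not depend on $\vartheta$.

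The density of $\tilde a$ is $p_h=\frac12\bigl(f(\cdot-h)^2+f(\cdot+h)^2\bigr)$. A nonnegative function with bounded Hessian satisfies $|\nabla f|^2\le Cf$. Taylor's formula therefore gives
$$
|p_h-f^2|\le C|h|^2(f+|h|^2).
$$
Treating the cases $f\ge|h|^2$ and $f<|h|^2$ separately yields $|\sqrt{p_h}-f|\le C|h|^2$. The supports are bounded, so the two data laws satisfy $H^2\le C_MN\sigma^4$. Take $\sigma^2$ to be a small multiple of $N^{-1/2}$.

**Step 4 (Operators without structure).** Let $\psi_0,\dots,\psi_M$ be smooth bumps with values in $[0,1]$, disjoint supports and $\psi_j(x_j)=1$. Let $g=\sum_j\xi_j\psi_j$ with independent uniform signs, and let $\mathcal T_\pm g=\pm\prod_jg(x_j)$. Any $M$ sensors miss one bump, and flipping its sign exchanges the two hypotheses. The data laws coincide, while $\Delta^2=4$. ∎

## 9. Summary and Conclusion

Variable sensor layouts change what can be learned from sparse data. On a fixed layout, no amount of data need distinguish two transport equations. With a fresh random layout for each example, two readings determine the solution operator of every stable conservation-form equation on a sufficiently smooth class, at an algebraic rate. For BV solutions they also determine the entropy condition. The equation does not have to be supplied, because it is encoded in the statistics of pairs of readings.

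Several questions remain open. We have no rate in the presence of shocks, and we do not know the least number of readings for general local equations. Measurement noise and unobserved state variables that cannot be eliminated linearly are outside our model. Finally, it remains to determine for which equations these sample sizes can be attained by an efficient algorithm.
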